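\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Toep}{\mathbf{Toep}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ers}[1]{\mathopen{/\!\!/}#1\mathclose{/\!\!/}}

\title{Convergence of Ersatz Chebyshev Polynomials via Fej\'er Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-15mm}
\begin{abstract}
A Chebyshev polynomial of the second kind for a finite union of intervals
minimizes a weighted $L_1$-norm among monic polynomials of a given degree.
Foucart and Lasserre proved that the solutions of a hierarchy of semidefinite
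programs approach such polynomials.
This article derives their theorem from one elementary inequality:
the cost of any feasible point dominates the $L_1$-norm of a Fej\'er mean.
Neither the solution of a moment problem nor weak-star compactness is needed.
With another kernel, the same inequality shows that the relative error of the
optimal value at level $d$ is $O(d^{-2})$ for every weight,
and this order cannot be improved in general.
\end{abstract}

\noindent{\it Key words and phrases:}
Chebyshev polynomials of the second kind, Fej\'er means, Toeplitz matrices,
semidefinite programming.

\noindent{\it AMS classification:} 41A50, 42A10, 90C22.

\section{Introduction}

Let $K$ be a union of disjoint intervals $[a_\ell,b_\ell]$, with
$a_\ell<b_\ell$ for $\ell=1:L$, and let $w$ be a positive continuous function
on $K$. We equip the space $\Pi_N$ of real polynomials of degree at most $N$
with the norm
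\begin{equation}
\|P\| := \int_K \frac{|P(x)|}{w(x)} \dd x .
\end{equation}
An $N$th Chebyshev polynomial of the second kind for $K$ and $w$ is any
polynomial
\begin{equation}
\label{DefU}
\cU_N^K \in \underset{P(x)=x^N+\cdots}{\rm argmin}\; \|P\| .
\end{equation}
It exists because $\Pi_N$ is finite-dimensional, but it need not be unique.
To compute it, Foucart and Lasserre \cite{FL} replace $\|\cdot\|$ by an
ersatz norm $\ers{\cdot}_d$, which is the value of a semidefinite program
involving $d+1$ trigonometric moments per interval.
Their convergence theorem \cite[Theorem~5]{FL}, which is the subject of this
article,\footnote{Numbers refer to the arXiv version of \cite{FL}.
The only other theorem there concerns polynomials of the first kind.
It is a direct application of an earlier nonnegativity certificate
and is not revisited here.}
says that the monic minimizers of $\ers{\cdot}_d$ converge to a minimizer of
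\eqref{DefU} along a subsequence, and along the whole sequence in case of
uniqueness.
The proof in \cite{FL} uses the solution of the trigonometric moment problem
to express $\|P\|$ as an infinite semidefinite program.
It then applies the Banach--Alaoglu theorem twice, once for the norms and once
for the minima, and identifies the limit polynomials by a further argument.
Weak-star compactness also drives the later analysis of a related hierarchy for
the total variation distance, see \cite[Theorem~3.1]{Las}.

Our main purpose is to give a direct proof, with no additional assumption on
$K$ or $w$.
A positive semidefinite Toeplitz matrix yields a nonnegative cosine polynomial
whose integral is the diagonal entry.
A feasible point of the semidefinite program therefore splits a Fej\'er mean
into a difference of two nonnegative functions, and the triangle inequality
bounds its cost from below.
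Since Fej\'er means depend linearly on $P$, their convergence is automatically
uniform on the unit ball of $\Pi_N$, and the theorem reduces to one chain of
inequalities.
Section~\ref{SecConv} contains the whole proof.
Apart from basic facts on finite-dimensional spaces, it uses only Fej\'er's
theorem, whose short proof is recalled.

Our secondary purpose is to bound in advance the relative error that is assessed
a posteriori in \cite[Proposition~6]{FL}.
This is done in Section~\ref{SecRate}, on which Section~\ref{SecConv} does not
depend.

The tools are classical.
Passing from a Toeplitz matrix to a nonnegative Fej\'er mean is the first step
of a standard proof of Herglotz's theorem, see \cite[Section~I.7]{Kat}, and it
is used in \cite[Lemma~2.3]{CHKW} to approximate measures from their moments.
Smoothing by squared polynomial kernels is also an established way of obtaining
rates for sum-of-squares hierarchies in polynomial optimization, see
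\cite{FF,LS,BR}.
What is offered here is the application of these ideas to the ersatz norm.

\section{Convergence of ersatz Chebyshev polynomials}
\label{SecConv}

We parametrize $[a_\ell,b_\ell]$ by
$x_\ell(\theta) := (a_\ell+b_\ell)/2 + h_\ell\cos\theta$, where
$h_\ell := (b_\ell-a_\ell)/2$.
To each $P\in\Pi_N$, we attach the even, continuous, $2\pi$-periodic functions
\begin{equation}
f_{P,\ell}(\theta) :=
h_\ell\,\frac{P(x_\ell(\theta))}{w(x_\ell(\theta))}\,|\sin\theta| ,
\qquad \ell=1:L .
\end{equation}
They depend linearly on $P$, and the substitutions $x=x_\ell(\theta)$ give
\begin{equation}
\label{Split}
\|P\| = \sum_{\ell=1}^L \|f_{P,\ell}\|_1 ,
\qquad \mbox{where } \|f\|_1 := \int_0^\pi |f(\theta)| \dd\theta .
\end{equation}
For a function $f$ and a vector $\vy=(y_0,\ldots,y_d)\in\bR^{d+1}$, we write
\begin{equation}
\vm_d(f) := \Big( \int_0^\pi f(\theta)\cos(k\theta)\dd\theta \Big)_{k=0:d}
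\qquad \mbox{and} \qquad
\Toep_d(\vy) := \big[\, y_{|j-k|} \,\big]_{j,k=0:d} .
\end{equation}
The ersatz norm of level $d\ge N$ is\footnote{This is \cite[(36)]{FL}, with the
factor $h_\ell$ absorbed into the variables $\vy^{\ell,\pm}$.
The vector denoted there by $\mathbf{J}^{\ell,d}\mathbf{W}^\ell\mathbf{p}$ is
$\vm_d(f_{P,\ell})/h_\ell$.}
\begin{equation}
\label{DefErs}
\ers{P}_d :=
\inf_{\vy^{1,\pm},\ldots,\vy^{L,\pm}\in\bR^{d+1}}\;
\sum_{\ell=1}^L \big( y_0^{\ell,+}+y_0^{\ell,-} \big)
\qquad \mbox{s.to} \quad
\begin{aligned}[t]
& \vy^{\ell,+}-\vy^{\ell,-} = \vm_d(f_{P,\ell}), \\
& \Toep_d(\vy^{\ell,\pm}) \succeq \mathbf{0}, \quad \ell=1:L,
\end{aligned}
\end{equation}
and an ersatz Chebyshev polynomial is any
\begin{equation}
\label{DefV}
\cV_{N,d}^K \in \underset{P(x)=x^N+\cdots}{\rm argmin}\; \ers{P}_d .
\end{equation}

To compare the two norms, we evaluate the Hermitian form of $\Toep_d(\vy)$ at
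the vector $(e^{ik\theta})_{k=0:d}$.
After normalization, this produces the cosine polynomial
\begin{equation}
\label{DefF}
F[\vy](\theta)
:= \frac{1}{\pi(d+1)} \sum_{j,k=0}^d y_{|j-k|}\, e^{i(j-k)\theta}
= \frac{y_0}{\pi}
+ \frac{2}{\pi}\sum_{k=1}^d \Big(1-\frac{k}{d+1}\Big) y_k \cos(k\theta) ,
\end{equation}
which is linear in $\vy$.
By the first expression, $F[\vy]\ge0$ whenever $\Toep_d(\vy)\succeq\mathbf{0}$.
By the second, the integral of $F[\vy]$ over $[0,\pi]$ is $y_0$. Hence
\begin{equation}
\label{Mass}
\Toep_d(\vy)\succeq\mathbf{0}
\quad \Longrightarrow \quad \|F[\vy]\|_1 = y_0 .
\end{equation}
The second expression also shows that, for an even, continuous,
$2\pi$-periodic function $f$,
\begin{equation}
\sigma_d f := F[\vm_d(f)]
\end{equation}
is the $d$th Fej\'er mean of $f$.
Fej\'er's theorem states that $\sigma_d f\to f$ uniformly as
$d\to\infty$.\footnote{Indeed, $\sigma_d f$ is the convolution of $f$ with the
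kernel $|\sum_{k=0}^d e^{ikt}|^2/(2\pi(d+1))$.
This kernel is nonnegative, has integral one over $[-\pi,\pi]$, and is at most
$1/(2\pi(d+1)\sin^2(t/2))$.
Splitting the convolution at $|t|=\tau\in(0,\pi)$ gives
$|\sigma_d f-f| \le \omega(\tau) + 2\max|f|/((d+1)\sin^2(\tau/2))$, where
$\omega$ is the modulus of continuity of $f$.
Now let $d\to\infty$ and then $\tau\to0$.}
These observations lead to the following comparison.

\begin{prop}
\label{PropComp}
There are numbers $\eps_d\to0$ such that, for all $d\ge N$ and all $P\in\Pi_N$,
\begin{equation}
\label{Comp}
(1-\eps_d)\,\|P\| \le \ers{P}_d \le \|P\| .
\end{equation}
\end{prop}

\begin{proof}
If $f\ge0$, then $\Toep_d(\vm_d(f))\succeq\mathbf{0}$, because its quadratic
form at $\vv\in\bR^{d+1}$ equals
$\int_0^\pi |\sum_k v_k e^{ik\theta}|^2 f(\theta)\dd\theta$.
The vectors $\vy^{\ell,\pm}=\vm_d(\max\{\pm f_{P,\ell},0\})$ are thus feasible
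in \eqref{DefErs}. Their cost is $\|P\|$, which proves the upper bound.

For arbitrary feasible vectors, the triangle inequality and \eqref{Mass} give
\begin{equation}
\label{Key}
\|\sigma_d f_{P,\ell}\|_1
= \big\| F[\vy^{\ell,+}] - F[\vy^{\ell,-}] \big\|_1
\le y_0^{\ell,+}+y_0^{\ell,-} .
\end{equation}
Summing over $\ell$, taking the infimum, and using \eqref{Split}, we obtain
\begin{equation}
\label{Lower}
\ers{P}_d \ge \sum_{\ell=1}^L \|\sigma_d f_{P,\ell}\|_1 \ge \|P\| - r_d(P),
\qquad \mbox{where }
r_d(P) := \sum_{\ell=1}^L \|f_{P,\ell}-\sigma_d f_{P,\ell}\|_1 .
\end{equation}
Each $r_d$ is a seminorm on $\Pi_N$.
Choose a constant $C$ such that $\sum_n|p_n|\le C\|P\|$ for all
$P=\sum_{n=0}^N p_nx^n$.
Then $r_d(P)\le\eps_d\|P\|$ with $\eps_d := C\max_{n=0:N} r_d(x^n)$,
and $\eps_d\to0$ by Fej\'er's theorem.
\end{proof}

The theorem of Foucart and Lasserre, together with the convergence of their
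lower and upper bounds for the minimum, is now immediate.

\begin{thm}
\label{ThmMain}
For each $d\ge N$, let $\cV_{N,d}^K$ be an arbitrary minimizer of \eqref{DefV}.
Then some subsequence of $(\cV_{N,d}^K)_{d\ge N}$ converges in $\Pi_N$ to a
minimizer of \eqref{DefU}.
If \eqref{DefU} has only one minimizer, then the full sequence converges to it.
In all cases, both $\ers{\cV_{N,d}^K}_d$ and $\|\cV_{N,d}^K\|$ tend to the
minimum in \eqref{DefU}.
\end{thm}

\begin{proof}
Fix a minimizer $\cU_N^K$ of \eqref{DefU}.
As soon as $\eps_d<1$, the two minimality properties and \eqref{Comp} yield
\begin{equation}
(1-\eps_d)\,\|\cU_N^K\|
\le (1-\eps_d)\,\|\cV_{N,d}^K\|
\le \ers{\cV_{N,d}^K}_d
\le \ers{\cU_N^K}_d
\le \|\cU_N^K\| .
\end{equation}
So $\ers{\cV_{N,d}^K}_d$ and $\|\cV_{N,d}^K\|$ tend to $\|\cU_N^K\|$.
In particular, the sequence $(\cV_{N,d}^K)_{d\ge N}$ is bounded in the
finite-dimensional space $\Pi_N$, so it has a cluster point.
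Every cluster point is monic and has norm $\|\cU_N^K\|$, hence is a minimizer
of \eqref{DefU}.
If the minimizer is unique, then the bounded sequence has a single cluster
point, and therefore converges to it.
\end{proof}

\begin{rk}
The proof did not use the other properties of $\ers{\cdot}_d$ recorded in
\cite[Proposition~4]{FL}, but they are quickly checked.
The infimum in \eqref{DefErs} is attained, since
$\Toep_d(\vy)\succeq\mathbf{0}$ forces $|y_k|\le y_0$.
Deleting the last entries of feasible vectors shows that
$\ers{P}_d\le\ers{P}_{d+1}$, so the minima in \eqref{DefV} are nondecreasing
in $d$.
Adding, scaling, and swapping feasible vectors shows that $\ers{\cdot}_d$ is a
seminorm.
Finally, if $\ers{P}_d=0$, then \eqref{Lower} gives $\sigma_d f_{P,1}=0$,
i.e., $\vm_d(f_{P,1})=\mathbf{0}$.
As $P(x_1(\theta))$ is a cosine polynomial of degree at most $N\le d$,
we deduce that
\[
\int_{a_1}^{b_1}\frac{P(x)^2}{w(x)}\dd x
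= \int_0^\pi P(x_1(\theta))\, f_{P,1}(\theta)\dd\theta = 0 ,
\]
so $P=0$.
Thus $\ers{\cdot}_d$ is a norm, and minimizers of \eqref{DefV} exist for every
$d\ge N$.
\end{rk}

\section{Accuracy of ersatz Chebyshev polynomials}
\label{SecRate}

The quality of $\cV_{N,d}^K$ is measured in \cite{FL} by the relative error
\begin{equation}
\delta_{N,d}^K := 1-\frac{\ers{\cV_{N,d}^K}_d}{\|\cV_{N,d}^K\|} ,
\end{equation}
which is at most any $\eps_d$ for which \eqref{Comp} holds.
To get a good explicit $\eps_d$, we trade the Fej\'er kernel for the classical
Fej\'er--Korovkin kernel, which also underlies \cite{LS}.
In this section, integrals without limits are over $[-\pi,\pi]$.
Let $c_k$ be proportional to $\sin((k+1)\pi/(d+2))$, with
$\sum_{k=0}^d c_k^2=1$, and put
\begin{equation}
\Phi(t) := \frac{1}{2\pi}\Big| \sum_{k=0}^d c_k e^{ikt} \Big|^2 ,
\qquad
G[\vy](\theta) := \frac1\pi \sum_{j,k=0}^d c_jc_k\, y_{|j-k|}\, e^{i(j-k)\theta}.
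\end{equation}
The implication \eqref{Mass} holds for $G$ for the same reason as for $F$, and
for even $f$ one has
$G[\vm_d(f)]=\Phi*f:=\int\Phi(t)f(\cdot-t)\dd t$.
The argument in \eqref{Key} therefore gives
\begin{equation}
\label{Lower2}
\ers{P}_d \ge \sum_{\ell=1}^L \|\Phi*f_{P,\ell}\|_1 .
\end{equation}
The kernel satisfies $\int\Phi=1$.
Moreover, the relations $c_{k-1}+c_{k+1}=2\cos(\pi/(d+2))\,c_k$ and
$c_{-1}=c_{d+1}=0$ imply that
$\int\Phi(t)\cos t\dd t=\sum_{k=0}^{d-1}c_kc_{k+1}=\cos(\pi/(d+2))$.
Since $t^2\le(\pi^2/2)(1-\cos t)$ on $[-\pi,\pi]$, we arrive at
\begin{equation}
\label{Second}
\int t^2\,\Phi(t)\dd t
\le \frac{\pi^2}{2}\Big(1-\cos\frac{\pi}{d+2}\Big)
\le \frac{\pi^4}{4(d+2)^2} .
\end{equation}
Averaging lowers an $L_1$-norm only through cancellation across sign changes,
and the sign changes of $f_{P,\ell}$ do not depend on $w$.
This is why the next result requires no smoothness of the weight.

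\begin{prop}
Let $\kappa$ be the largest of the ratios
$\max_{[a_\ell,b_\ell]}w\,/\min_{[a_\ell,b_\ell]}w$, $\ell=1:L$.
For every $d\ge N$, the inequalities \eqref{Comp}, and hence the bound
$\delta_{N,d}^K\le\eps_d$, hold with
\begin{equation}
\label{Rate}
\eps_d = \frac{\pi^4\kappa}{4}\Big(\frac{N+1}{d+2}\Big)^2 .
\end{equation}
\end{prop}

\begin{proof}
Fix $P\ne0$ and $\ell$, and write $f=f_{P,\ell}$ and $s=\operatorname{sgn}f$.
From $|\Phi*f|\ge s\,(\Phi*f)$ and periodicity, we get
\begin{equation}
\label{Loss}
\int|f|-\int|\Phi*f| \le \int\Phi(t)D(t)\dd t ,
\qquad \mbox{where }
D(t) := \int\big(s(\theta)-s(\theta+t)\big)f(\theta)\dd\theta .
\end{equation}
The function $g(\theta):=h_\ell P(x_\ell(\theta))\sin\theta$ is a nonzero
trigonometric polynomial of degree at most $N+1$.
With $w_0:=\min_{[a_\ell,b_\ell]}w$, it satisfies
$w_0|f|\le|g|\le\kappa w_0|f|$.
Its zeros include $\pm\pi$, and they cut $[-\pi,\pi]$ into finitely many open
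intervals $I$, on each of which $s$ is constant.

Consider one such $I$.
Let $z$ be its right endpoint if $t\ge0$, and its left endpoint otherwise.
At $\theta\in I$, the integrand of $D(t)$ vanishes unless $|\theta-z|\le|t|$.
By Rolle's theorem, $g'$ has a zero in $I$, so $|g'|\le\int_I|g''|$ on $I$,
and in turn $|g(\theta)|\le|\theta-z|\int_I|g''|$.
The contribution of $I$ to $D(t)$ is thus at most
\[
\frac{2}{w_0}\int_0^{|t|}u\dd u\,\int_I|g''| = \frac{t^2}{w_0}\int_I|g''| .
\]
We now sum over $I$ and apply twice the $L_1$ Bernstein inequality
\cite[Chapter~4]{DL}, which states that $\int|T'|\le n\int|T|$ for every
trigonometric polynomial $T$ of degree at most $n$. This gives
\begin{equation}
D(t) \le \frac{t^2}{w_0}\int|g''|
\le \frac{(N+1)^2t^2}{w_0}\int|g|
\le \kappa(N+1)^2t^2\int|f| .
\end{equation}
We insert this bound in \eqref{Loss} and use \eqref{Second}.
As $f$ and $\Phi*f$ are even, the outcome reads
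$\|\Phi*f\|_1\ge(1-\eps_d)\|f\|_1$, with $\eps_d$ as in \eqref{Rate}.
The conclusion follows from \eqref{Lower2} and \eqref{Split}.
\end{proof}

\begin{rk}
The order $d^{-2}$ is already attained for $K=[-1,1]$, $w=1$, and $N=1$,
where $\cU_1^K(x)=x$ has norm one.
Let $\lambda$ be the maximum of $\int_{-1}^1xq(x)\dd x$ over all $q\in\Pi_d$
with $|q|\le1$ on $[-1,1]$.
By the Hahn--Banach and Riesz theorems, this functional is represented on
$\Pi_d$ by a signed measure $\mu$ on $[-1,1]$ of total variation $\lambda$.
With $\mu^\pm$ its positive and negative parts, the vectors with entries
$y_k^\pm=\int_{[-1,1]}\cos(k\arccos x)\dd\mu^\pm(x)$ are feasible in
\eqref{DefErs}, so that $\ers{\cU_1^K}_d\le\lambda$.
For any $q$ as above, Bernstein's inequality $|q'(x)|\le d/\sqrt{1-x^2}$ gives
$|q'|\le2d$ on $[-1/2,1/2]$. Therefore
\[
1-\int_{-1}^1xq(x)\dd x
= \int_0^1x\big(2-q(x)+q(-x)\big)\dd x
\ge \int_0^{1/(2d)}x\,(2-4d\,x)\dd x
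= \frac{1}{12d^2} .
\]
Since $\ers{\cV_{1,d}^K}_d\le\lambda$ and $\|\cV_{1,d}^K\|\ge1$, we conclude
that $\delta_{1,d}^K\ge1-\lambda\ge1/(12d^2)$.
\end{rk}

\end{document}
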